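\documentclass[aip,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{When can the regret distribution of a multi-armed bandit be computed? An exact reduction of the path integral, and NP-hardness for anytime UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The probability that a bandit algorithm suffers a large regret is a path integral over rewards and decisions. We show that the cost of evaluating it depends on how often the exploration bonus is updated. We consider $K$ Gaussian or Gaussian-mixture arms, $T$ rounds, and softmax or greedy selection based on the sample mean plus a bonus. All parameters, including the inverse noise strength, are polynomially bounded. If the rounds split into $m$ stages with a fixed bonus function in each, then at positive temperature the path integral reduces exactly to an $m$-dimensional integral of single-arm terms. For bounded $m$, which includes the upper confidence bound (UCB) algorithm tuned to the horizon, we obtain polynomial-time algorithms at every temperature. They compute regret tail probabilities to any inverse-polynomial relative error, however rare the event, and approximately sample the conditioned decisions. For the usual anytime UCB algorithm, whose bonus contains the logarithm of the current time, the same tasks are intractable in the worst case. It is NP-hard to approximate its small-noise rate function, or the logarithm of its tail probability, within any constant factor. This holds for Gaussian arms with a common, inverse-polynomially small variance and $T\ge K^2$. On suitable instances, the dominant unlucky trajectory spells out a nearly minimum vertex cover of a given hypergraph.
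\end{abstract}

\maketitle

\begin{quotation}
A learning rule that performs well on average can still have bad runs. One would like to know how likely they are and what they look like, but they may be too rare to simulate. We ask whether they can be calculated instead. For a standard family of rules, the answer turns on a detail that seems harmless. If the incentive to try an option depends only on how often that option has been tried, the options decouple and the calculation is efficient. If the incentive also grows with the clock, neglected options come due at regular intervals. The least costly way to be unlucky then depends on how these rhythms coincide, and finding it is a hard combinatorial problem.
\end{quotation}

\section{Introduction}

In the multi-armed bandit (MAB) model, a player repeatedly chooses among $K$ arms with unknown reward distributions. Most guarantees concern the expected regret, but the regret of a single run can be far from its mean. Audibert, Munos and Szepesv\'ari~\cite{AMS} found that upper confidence bound (UCB) algorithms concentrate only polynomially. Later work obtained tail exponents of optimized algorithms~\cite{FG,PA}, the trade-off between expectation and tail risk~\cite{SZZ}, and precise descriptions of typical behavior~\cite{FG2,HKZ}. These results are bounds or approximations for long horizons. They do not return the probability of a specified rare event for a specified instance and horizon.

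Li and Yeung~\cite{LY} addressed this question with a path integral for a softmax version of anytime UCB. In the limit of low temperature and small noise they derived saddle-point equations, whose solutions gave a non-convex rate function and the dominant trajectories. The equations have $4K(T+1)+1$ unknowns and multiple solutions. They were solved numerically for $K=3$ and $T=20$, and checked against $10^9$ simulated runs. That work leaves open how to treat larger systems and longer horizons, and it also points to finite noise and Gaussian-mixture rewards.

In this study we determine where such a calculation is possible. When the bonus function is updated a bounded number of times, tail probabilities and conditioned decisions can be approximated in polynomial time, at finite noise and for Gaussian mixtures (Theorem~\ref{thm:easy}). For the anytime bonus of Ref.~\onlinecite{LY}, no polynomial-time method approximates the rate function within any constant factor on all instances, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}). The difficulty therefore belongs to the algorithm being analyzed, whatever method is used to analyze it.

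The decoupling behind the positive result is classical. It underlies the theory of the Gittins index~\cite{Whittle,Weber} and the efficient evaluation of expected utilities of priority rules~\cite{DFR}. At positive temperature it is the exponential-clock embedding of Athreya and Karlin and of Rubin~\cite{AK,Davis}. What we add is control of the \emph{relative} error for continuous rewards, uniformly in the temperature and for exponentially rare events. The distinction between indices that use only an arm's own statistics and indices that use global information has also been studied for its effect on expected regret~\cite{GK}.

The negative result is our main contribution. Finding an optimal policy for restless bandits is known to be hard~\cite{PT}. Here there is no policy to optimize, the arms are independent Gaussians, and the algorithm is the textbook one~\cite{ACF}. We know of no earlier hardness theorem for evaluating its regret distribution. Our reduction uses the old idea of encoding constraints by prime periods~\cite{SM}, and it resembles hardness results for periodic task scheduling~\cite{ER}.

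\section{The Model}

\subsection{Problem formulation}

Arm $k$ has rewards $x_{k,1},\dots,x_{k,T+1}$, and its $n$-th pull returns $x_{k,n}$. All entries of this \emph{reward table} are independent. Those of arm $k$ have a density $f_k$, which is a finite mixture of Gaussians with overall mean $\mu_k$. We write $y_{k,n}$ for the average of $x_{k,1},\dots,x_{k,n}$.

Each arm is first pulled once. The player then chooses an arm $a^t$ in each round $t=1,\dots,T$. With $n_k$ the final number of pulls of arm $k$, the total reward and the regret are
\begin{equation}
R=\sum_k n_k\,y_{k,n_k},\qquad r=(K+T)\max_k\mu_k-R .
\end{equation}

\subsection{Bandit algorithms}

In round $t$, an arm $k$ that has been pulled $n$ times has index
\begin{equation}
B_k^t=y_{k,n}+b_k^t(n),
\end{equation}
where the bonus $b_k^t$ is a deterministic function. The arm is chosen with probability proportional to $e^{\beta B_k^t}$, where $\beta\in[0,\infty]$. For $\beta=\infty$ the largest index wins, and ties go to the smallest label.

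A \emph{stage} is a maximal interval of rounds in which the bonus functions do not change. We write $m$ for the number of stages and $\ell_1,\dots,\ell_m$ for their lengths. Greedy and softmax selection have $m=1$. So do MOSS~\cite{AB} and horizon-tuned UCB, whose bonus is $c\sqrt{\log(K+T)/n}$. The \emph{anytime} bonus of Refs.~\onlinecite{ACF,LY} is
\begin{equation}
b_k^t(n)=c\sqrt{\frac{\log(K+t-1)}{n}},\label{eq:anytime}
\end{equation}
and it has $m=T$.

\subsection{Three computational tasks}

Given a threshold $r_0$, the first task is to compute $P(r\ge r_0)$. The second is to sample the action sequence $(a^1,\dots,a^T)$ conditioned on $r\ge r_0$.

The third concerns Gaussian arms at $\beta=\infty$. Write $x_{k,n}=\mu_k+\tilde\sigma_k\xi_{k,n}$, where the $\xi_{k,n}$ are centered Gaussians of variance $\gamma$. The task is to compute the small-noise rate function of the tail,
\begin{equation}
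I(r_0)=\inf\{\tfrac12|\xi|^2:\ r\ge r_0\},\label{eq:rate}
\end{equation}
where $|\cdot|$ is the Euclidean norm. Near-minimizers are the dominant trajectories.

The \emph{size} of an instance is an integer $N\ge2$ that bounds all of the following:
\begin{itemize}
\item $K$, $T$ and the length of the rational input;
\item the absolute values of $r_0$, of the bonuses and of the component means;
\item the component standard deviations and their reciprocals (in the third task, the $\tilde\sigma_k$ and their reciprocals).
\end{itemize}
Bonuses are assumed computable to $j$ bits in time polynomial in $N$ and $j$. For an accuracy $\epsilon\in(0,1)$, the symbol $\poly$ denotes a quantity bounded by a fixed power of $N/\epsilon$.

\section{Statistical-physics Analysis}

\subsection{Path-integral formalism}

Fix an action sequence $a$. It determines the final counts $n_k$. We use the $K+T$ sample means $y=(y_{k,n})_{n\le n_k}$ as integration variables. Their density is
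\begin{equation}
f_a(y)=\prod_k\prod_{n=1}^{n_k} n\,f_k\big(ny_{k,n}-(n-1)y_{k,n-1}\big).
\end{equation}
The probability of producing $a$ and having $r\ge r_0$ is
\begin{equation}
p_a(\beta)=\int f_a(y)F_\beta(y)\,dy,
\end{equation}
where
\begin{equation}
F_\beta(y)=\mathbf 1\{r\ge r_0\}\prod_{t=1}^T\Big(1+\sum_{j\ne a^t}e^{-\beta(B^t_{a^t}-B^t_j)}\Big)^{-1}.
\end{equation}
For $\beta=\infty$, the product is replaced by the indicator that the algorithm follows $a$. We call the differences $B^t_{a^t}-B^t_j$ the \emph{margins}.

The function $F_\beta$ is discontinuous, and it can be exponentially small where it matters. We control it through a direction in which it is monotone. Let $t_{k,n}$ be the round in which $a$ pulls arm $k$ while its count is $n$, and put $t_{k,n_k}=T+1$. Define $v_{k,n}=-t_{k,n}$.

\begin{lemma}\label{lem:mono}
For $\rho>0$, replacing $y$ by $y+\rho v$ increases every margin by at least $\rho$, and increases $r$ by $\rho(T+1)(K+T)$. Consequently, for all $\beta\in[0,\infty]$,
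\[
F_\beta(y+\rho v+\delta)\ge F_\beta(y)\quad\text{if }\|\delta\|_\infty<\rho/2 .
\]
\end{lemma}

\begin{proof}
In round $t$, the sample mean of the chosen arm has $t_{k,n}=t$. The current sample mean of every other arm has $t_{k,n}\ge t+1$. This gives the claim about margins. The regret involves only the final sample means, each of which decreases by $\rho(T+1)$. After adding $\delta$, every margin and the regret have still increased strictly.
\end{proof}

\subsection{Low temperature and small noise}

The next two lemmas hold for any bonus, including Eq.~\eqref{eq:anytime}. The first replaces zero temperature by a positive one, and the integral by a finite sum. Define
\begin{equation}
\tilde p_a(\beta)=h^{K+T}\!\!\sum_{y\in (h\mathbb Z\cap[-Y,Y])^{K+T}}\!\! f_a(y)F_\beta(y).\label{eq:grid}
\end{equation}

\begin{lemma}\label{lem:grid}
There are integers $\beta_0,Y,1/h\le\poly$ such that, for every action sequence $a$:
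\begin{enumerate}
\item[(i)] $p_a(\beta)=(1\pm\epsilon)\,p_a(\infty)$ for all $\beta\ge\beta_0$;
\item[(ii)] $\tilde p_a(\beta)=(1\pm\epsilon)\,p_a(\beta)$ for all $\beta$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:grid}. The second lemma makes the small-noise limit quantitative.

\begin{lemma}\label{lem:ldp}
For Gaussian arms, $\beta=\infty$ and all $\gamma>0$,
\[
\Big|\sqrt{-2\log P(r\ge r_0)}-\sqrt{2I(r_0)/\gamma}\Big|\le N^{O(1)}.
\]
Here $N$ only needs to bound $K$, $T$ and the $\tilde\sigma_k^{\pm1}$.
\end{lemma}

\begin{proof}
Let $J=K(T+1)$ be the dimension of $\xi$. The event $r\ge r_0$ implies $|\xi|^2\ge2I(r_0)$. Gaussian concentration gives
\begin{equation}
P\big(|\xi|\ge\sqrt\gamma(\sqrt J+s)\big)\le e^{-s^2/2}\quad(s\ge0),\label{eq:conc}
\end{equation}
which proves one direction.

For the other, take any $\xi^*$ with $r\ge r_0$, and let $a$ be its action sequence. Put $\rho_0=2\sqrt{\gamma J}$ and shift the sample means by $3N\rho_0v$. This produces a table $\xi'$ with $|\xi'-\xi^*|\le N^{O(1)}\sqrt\gamma$. A further change of norm at most $\rho_0$ moves each sample mean by at most $N\rho_0$. By Lemma~\ref{lem:mono}, the ball of radius $\rho_0$ about $\xi'$ lies in the event.

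The centered ball has probability at least $3/4$, by Markov's inequality. It is symmetric, so a change of variables and Jensen's inequality show that the shifted ball has probability at least $\frac34e^{-|\xi'|^2/2\gamma}$. Taking the infimum over $\xi^*$ completes the proof.
\end{proof}

\subsection{Exact reduction to one integral per stage}

Let $\beta<\infty$ and fix the reward table. In stage $i$, let $w^i_{k,n}$ be the value of $e^{\beta B_k}$ when arm $k$ has count $n$. Consider a continuous-time chain that moves from $n$ to $n+1$ at rate $w^i_{k,n}$, and is killed on leaving $T+1$. Write $\mathcal P^i_k(u;n,n')$ for its transition probability over time $u$. Define the single-arm generating function
\begin{multline}
Z_k=\mathbb E\sum_{1=j_0\le j_1\le\dots\le j_m\le T+1}\omega^{\,j_my_{k,j_m}}\\
\times\prod_{i=1}^m z_i^{\,j_i-j_{i-1}}\big(1+\theta_iw^i_{k,j_i}\big)\mathcal P^i_k(u_i;j_{i-1},j_i).\label{eq:Zk}
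\end{multline}
The expectation is over the rewards of arm $k$ alone.

\begin{proposition}\label{prop:exact}
For $\beta<\infty$ and $\omega>0$,
\begin{equation}
\mathbb E\,\omega^{R}=\int_{(0,\infty)^m}\big[z_1^{\ell_1}\cdots z_m^{\ell_m}\theta_1\cdots\theta_m\big]\prod_{k=1}^KZ_k\;du,\label{eq:exact}
\end{equation}
where the brackets denote coefficient extraction.
\end{proposition}

\begin{proof}
For a fixed table and stage, run the $K$ chains independently from a count vector $\boldsymbol n$. The next chain to jump is $k$ with probability proportional to $w^i_{k,n_k}$. The sequence of jumps therefore follows the bandit algorithm.

Let $\boldsymbol n'$ have $\ell_i$ more pulls than $\boldsymbol n$. It is visited exactly when it is the state after $\ell_i$ jumps. Once reached, it is held for a mean time $1/\sum_kw^i_{k,n'_k}$. Hence the probability that stage $i$ leads from $\boldsymbol n$ to $\boldsymbol n'$ is
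\begin{equation}
\Big(\sum_kw^i_{k,n_k'}\Big)\int_0^\infty\prod_k\mathcal P^i_k(u;n_k,n_k')\,du .\label{eq:stage}
\end{equation}
Multiply these expressions over the stages. The variable $z_i$ enforces the length of stage $i$, and the coefficient of $\theta_i$ supplies the sum over $k$. Each remaining factor involves one arm, so the average over the table factorizes. All terms are nonnegative, which justifies the interchanges.
\end{proof}

For $m=1$, the whole path integral has thus become a single integral, whatever the values of $K$, $T$ and the noise strength.

\section{Results}

\subsection{Few updates of the bonus}

\begin{theorem}\label{thm:easy}
Consider an instance of size $N$ with Gaussian-mixture arms, $m$ stages and any $\beta\in[0,\infty]$. In time $(N/\epsilon)^{O(\min\{m,K\})}$ one can:
\begin{enumerate}
\item[(i)] compute $P(r\ge r_0)$ deterministically, with relative error at most $\epsilon$;
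\item[(ii)] sample an action sequence whose law is within total variation distance $\epsilon$ of its law given $r\ge r_0$;
\item[(iii)] for Gaussian arms and $\beta=\infty$, compute $I(r_0)$ with additive error at most $\epsilon$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:alg}, applies Proposition~\ref{prop:exact} to the finite sums~\eqref{eq:grid}. For horizon-tuned UCB the running time is polynomial, even when the probability is exponentially small.

The theorem also covers anytime rules that are updated rarely. Rounding the logarithm in Eq.~\eqref{eq:anytime} up to a power of two gives $m=O(\log\log N)$, and hence time $(N/\epsilon)^{O(\log\log N)}$.

\subsection{The anytime bonus}

With the bonus~\eqref{eq:anytime} itself and an unbounded number of arms, all three tasks become hard.

\begin{theorem}\label{thm:hard}
Fix a rational $c>0$ and a constant $\alpha>1$. Consider the bonus~\eqref{eq:anytime} on Gaussian arms with a common variance, with $T\ge K^2$ and $\beta=\infty$. Measure running time in terms of the size $N$.
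\begin{enumerate}
\item[(i)] It is NP-hard to approximate $I(r_0)$ within a factor $\alpha$.
\item[(ii)] It is NP-hard to approximate $-\log P(r\ge r_0)$ within a factor $\alpha$.
\item[(iii)] Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples the action sequence given $r\ge r_0$ to within total variation distance $1/2$.
\end{enumerate}
Parts (ii) and (iii) also hold when $\beta$ is a sufficiently large polynomial in $N$.
\end{theorem}

Recall that a vertex cover of a hypergraph is a set of vertices meeting every edge. Let $\kappa$ be the smallest size of a cover. We use the theorem of Dinur, Guruswami, Khot and Regev~\cite{DGKR}: for fixed $d\ge3$ and $\epsilon>0$, given a $d$-uniform hypergraph and a number $\kappa_0$, it is NP-hard to distinguish $\kappa\le\kappa_0$ from $\kappa\ge(d-1-\epsilon)\kappa_0$. The link with bandits is the following statement about dominant trajectories.

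\begin{theorem}\label{thm:embed}
Fix $d\ge2$. Given a $d$-uniform hypergraph with $q$ vertices and at least one edge, where $q$ is large, one can construct the following in polynomial time:
\begin{itemize}
\item a Gaussian instance with the bonus~\eqref{eq:anytime}, $c=1$, $\tilde\sigma_k=1$, $\beta=\infty$, $T\ge K^2$ and size polynomial in $q$;
\item an inverse-polynomial number $\zeta>0$;
\item an arm for each vertex and a round $t_e$ for each edge $e$.
\end{itemize}
Uniformly over hypergraphs, as $q\to\infty$:
\begin{enumerate}
\item[(i)] If $r\ge r_0$ and $|\xi|^2\le4q\zeta^2$, the arms pulled in the rounds $t_e$ form a vertex cover of size at most $(1+o(1))|\xi|^2/\zeta^2$.
\item[(ii)] $I(r_0)=(\frac12+o(1))\kappa\zeta^2$. The same formula holds if the constraint in Eq.~\eqref{eq:rate} is replaced by $r=\bar r$, for an explicit $\bar r>r_0$.
\end{enumerate}
\end{theorem}

The last assertion shows that the pointwise rate function, which is the one plotted in Ref.~\onlinecite{LY}, is equally hard to approximate.

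\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Rescaling all rewards reduces to $c=1$. Adding isolated vertices makes $q$ as large as needed. Part (i) then follows from Theorem~\ref{thm:embed}(ii), with $d$ chosen so that $d-2>\alpha^2$.

Next take $\gamma$ to be a sufficiently small inverse polynomial in $q$. Lemma~\ref{lem:ldp} gives
\[
-\log P(r\ge r_0)=\big(\tfrac12+o(1)\big)\kappa\zeta^2/\gamma ,
\]
and the size remains polynomial. This proves (ii).

By Eq.~\eqref{eq:conc}, the event $|\xi|^2>\frac32\kappa\zeta^2$ has probability at most $\exp(-(\frac34-o(1))\kappa\zeta^2/\gamma)$. Its probability given $r\ge r_0$ therefore tends to zero. By Theorem~\ref{thm:embed}(i), a sampler as in (iii) would produce a cover of size at most $2\kappa$ with probability at least $1/3$. Covers can be verified, so the case $d=4$ of Ref.~\onlinecite{DGKR} would give $\mathrm{NP}=\mathrm{RP}$.

Finally, Lemma~\ref{lem:grid}(i) with $\epsilon=1/100$ transfers both arguments to every $\beta\ge\beta_0$.
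\end{proof}

\subsection{Construction of the hard instances}

The idea is that an arm slightly worse than the best one comes due for exploration almost periodically. We give vertex $k$ an arm whose period is proportional to the $k$-th prime $\pi_k$. A small amount of luck makes this arm come due one round early in every period. Each edge corresponds to a round in which only its own arms can be early, and no other suboptimal arm is waiting. Unless one of them is early, the best arm gains a pull.

We measure time by the \emph{clock} $g=K+t-1$, which is the number of pulls made so far. Write $b(g)=\sqrt{\log g}$ and set
\begin{gather*}
D=q^2,\quad M=q^{2d}+1,\quad W=DM,\quad G=q^{8d+18},\\
H=G\log G,\quad \zeta=G^{-3/2},\quad\bar\zeta=2\sqrt q\,\zeta .
\end{gather*}
Choose integers $\nu_0\in[G/2,G]$ and $\nu_1,\dots,\nu_q\le2H/D$ such that
\begin{gather}
\nu_k\Big(1-\sqrt{\nu_k/\nu_0}\Big)=\frac{H}{D\pi_k}+O(1),\label{eq:period}\\
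W\le K':=G+1-\nu_0-\sum_{k=1}^q\nu_k\le2W.\label{eq:balance}
\end{gather}
Appendix~\ref{app:hard} shows that this is possible. Note that $q\nu_k/\nu_0\to0$. Put $\psi(n)=n^{-1/2}-\nu_0^{-1/2}$.

Write $g=G+\tau$, and divide $\tau=1,\dots,W$ into $M$ blocks. Block $i$ is $(i-1)D<\tau\le iD$. Edge $e$ is assigned the block
\[
i_e=\prod_{k\in e}\pi_k ,
\]
which is less than $M$ because $\pi_k\le q^2$. Thus $\pi_k$ divides $i_e$ exactly when $k\in e$. The round $t_e$ is the one with clock $G+i_eD$.

Let $\chi_i=1$ if $i=M$ or $i=i_e$ for some edge, and $\chi_i=0$ otherwise. Define $U_0=0$ and
\begin{equation}
U_i=iD-\chi_i-\sum_{k=1}^q\lceil i/\pi_k\rceil .
\end{equation}
Then $U_i-U_{i-1}\ge D-1-q\ge0$ and $U_M\le K'$.

There are three kinds of arms, with means $\mu_k=-\Delta_k$.
\begin{itemize}
\item Arm $0$ is the best arm. It has $\Delta_0=0$ and wins ties.
\item Each vertex $k=1,\dots,q$ has an arm with
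\[
\Delta_k=b(G)\psi(\nu_k)+\zeta/\sqrt{\nu_k}.
\]
\item There are $K'$ \emph{fillers}. A filler with release time $\tau_0$ has gap $\psi(1)\,b(G+\tau_0-\frac12)$. For each $i\le M$, exactly $U_i-U_{i-1}$ fillers have $\tau_0=(i-1)D+1$. The others have $\tau_0=W+1$.
\end{itemize}
All means are rounded to multiples of $G^{-3}$, with error at most $G^{-3}$. We take $K=1+q+K'$ and $T=G+W-K$, so $T\ge K^2$ for large $q$. Decisions are made at the clocks $K\le g<G+W$. Every arm other than arm $0$ has $\Delta_k\ge G^{-1/2}$.

Call the index that arm $0$ would have at count $\nu_0$ the \emph{floor}. The height above the floor of arm $k$ at count $n$ is
\begin{equation}
\phi_k(n,g)=y_{k,n}-y_{0,\nu_0}+b(g)\psi(n).
\end{equation}
Define the \emph{capacities}
\[
C_k(g)=\min\{n:\phi_k(n,g)\le0\},\qquad C(g)=\sum_kC_k(g).
\]
When $\pi_k$ divides $i<M$, we call vertex arm $k$ \emph{early at $i$} if $\phi_k(\nu_k+i/\pi_k,\,G+iD)>0$.

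\begin{lemma}\label{lem:cap}
For large $q$ and every table with $|\xi|\le\bar\zeta$, the following hold at all decision clocks.
\begin{enumerate}
\item[(a)] Each $\phi_k(n,g)$ is strictly decreasing in $n$. Each $C_k(g)$ is nondecreasing in $g$, and $C_0(g)=\nu_0$.
\item[(b)] $C(g)>g$ for $g\le G$.
\item[(c)] Let $g=G+\tau$ with $\tau$ in block $i$. A filler has capacity $2$ if $\tau\ge\tau_0$, and $1$ otherwise. Vertex arm $k$ has capacity $\nu_k+\lceil i/\pi_k\rceil$, plus one if $\tau=iD$ and the arm is early at $i$.
\item[(d)] If $\pi_k$ divides $i<M$ and $n=\nu_k+i/\pi_k$, then
\[
\sqrt{\nu_k}\,\phi_k(n,G+iD)=\sqrt{\nu_k}\,(y_{k,n}-\mu_k)-\zeta+o(\zeta).
\]
\end{enumerate}
\end{lemma}

These estimates are proved in Appendix~\ref{app:hard}.

\subsection{Dominant trajectories}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Assume $|\xi|\le\bar\zeta$. Summing Lemma~\ref{lem:cap}(c) and using the definitions of $K'$ and $U_i$, we find for $\tau$ in block $i$ that
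\begin{equation}
C(G+\tau)=G+iD+1-\chi_i+E,\label{eq:total}
\end{equation}
where $E$ is the number of arms early at $i$ if $\tau=iD$, and $E=0$ otherwise.

Together with Lemma~\ref{lem:cap}(b), this gives $C(g)\ge g$ at every decision clock. Equality holds exactly when $g=G+i_eD$ and no arm of $e$ is early at $i_e$. We call such an edge \emph{uncovered}.

At the last decision clock, the capacities $\bar n_k=C_k(G+W-1)$ do not depend on $\xi$. They sum to $G+W$, the total number of pulls. Set
\[
\bar r=\sum_k\bar n_k\Delta_k,\qquad r_0=\bar r-\tfrac12G^{-1/2}.
\]

\emph{Step 1: the final counts.}
In this step $n_k$ denotes the current count, so that $\sum_kn_k=g$. By Lemma~\ref{lem:cap}(a), an arm is strictly above the floor exactly when $n_k<C_k(g)$. Initially $n_k\le C_k(g)$ for all $k$.

Suppose these inequalities hold and $C(g)>g$. Some arm is then strictly above the floor, so the chosen arm is too, and the inequalities persist. If no edge is uncovered, they persist to the end. The final counts are then $\bar n_k$, because the totals agree.

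Otherwise, at the first uncovered edge all counts equal their capacities. Arm $0$ is chosen, and its index drops below the floor. At each later clock the other arms have $g-\nu_0-1$ pulls in total, while their total capacity is at least $g-\nu_0$. One of them is therefore strictly above the floor. Hence arm $0$ is not pulled again, and no other arm exceeds its capacity. The final counts are $\bar n_k$, except that one pull has moved from a suboptimal arm to arm $0$.

\emph{Step 2: the regret.}
The regret differs from $\sum_kn_k\Delta_k$ by a sum of $G+W$ entries of $\xi$. This sum is at most $\bar\zeta\sqrt{2G}=o(G^{-1/2})$ in absolute value. Every nonzero gap is at least $G^{-1/2}$. Thus, for $|\xi|\le\bar\zeta$,
\begin{equation}
r\ge r_0\iff\text{no edge is uncovered}.\label{eq:iff}
\end{equation}

\emph{Step 3: reading off the cover.}
Suppose $r\ge r_0$ and let $g=G+i_eD$. Before round $t_e$ we have $n_k\le C_k(g-1)$ for all $k$. Equation~\eqref{eq:total} gives $C(g-1)=g$, so all these inequalities are equalities. The chosen arm has $n_k<C_k(g)$. It is therefore early at $i_e$, and in particular it belongs to $e$.

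Let $\xi_k$ be the row of the table belonging to arm $k$. Then $|y_{k,n}-\mu_k|\le|\xi_k|/\sqrt n$. By Lemma~\ref{lem:cap}(d), an early arm has $|\xi_k|\ge(1-o(1))\zeta$. This proves (i). It also proves the lower bounds in (ii), since tables with $|\xi|>\bar\zeta$ cost more than $2\kappa\zeta^2$.

\emph{Step 4: a matching trajectory.}
Fix $\epsilon\in(0,\frac12)$ and a minimum cover. For each $k$ in the cover, raise the first $\nu_k$ rewards of arm $k$ by $(1+\epsilon)\zeta/\sqrt{\nu_k}$. Lower the first $\nu_0$ rewards of arm $0$ by a common amount, so that the entries of $\xi$ sum to zero.

The row $\xi_0$ has norm at most $2\kappa\zeta\max_{k\ge1}\sqrt{\nu_k/\nu_0}=o(\sqrt\kappa\,\zeta)$. Hence
\[
|\xi|^2=\big((1+\epsilon)^2+o(1)\big)\kappa\zeta^2\le\bar\zeta^2 .
\]
Since $M=o(\nu_k)$, Lemma~\ref{lem:cap}(d) shows that each arm of the cover is early at every multiple of its prime below $M$. No edge is uncovered, so the final counts are $\bar n_k$. All modified rewards are collected, and $r=\bar r$. As $\epsilon$ is arbitrary, (ii) follows.
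\end{proof}

\section{Conclusion}

For softmax and UCB rules with a fixed bonus function, the path integral can be evaluated in polynomial time, at any temperature and for Gaussian-mixture rewards of polynomially bounded parameters. Replacing the logarithm of the horizon by the logarithm of the current time makes it NP-hard, in the worst case, to obtain even the order of the large deviation exponent. The multiple saddle points observed in Ref.~\onlinecite{LY} thus point to a real obstruction: in large systems, selecting the dominant trajectory contains the vertex cover problem.

The results have limits. We have not optimized the polynomial in Theorem~\ref{thm:easy}, and we make no claim about its practical speed. The hard instances are finely tuned. They have inverse-polynomial noise, and their threshold lies within the cost of one pull of the noiseless regret. It remains open whether hardness persists for noise comparable to $c$, or when the threshold may be relaxed by a constant fraction. The complexity of the same tasks for Thompson sampling is also open.

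\appendix

\section{Details of the Discretization}\label{app:grid}

We prove Lemma~\ref{lem:grid} with $O(\epsilon)$ in place of $\epsilon$, which suffices. The mixture densities satisfy
\begin{gather*}
|(\log f_k)'(s)|\le N^2(|s|+N),\\
f_k(s)\ge(N\sqrt{2\pi})^{-1}e^{-N^2(|s|+N)^2/2}.
\end{gather*}

\emph{A uniform lower bound.}
At $y=0$ every margin is at least $-2N$, and $r\ge-2N^2$. By Lemma~\ref{lem:mono}, on the cube $\|y-4N^2v\|_\infty\le1$ all margins are positive and $r\ge r_0$. On this cube $F_\beta\ge K^{-T}$ and $f_a\ge e^{-\poly}$. There is therefore a $Q\le\poly$ such that
\begin{equation}
p_a(\beta)\ge e^{-Q}\quad\text{for all }a,\beta .\label{eq:pmin}
\end{equation}
The center of the cube also shows that $I(r_0)\le\poly$ for Gaussian arms.

\emph{Small translations.}
By the Gaussian tails, there is an integer $Y$ with $4\le Y\le\poly$ such that $f_a$ has mass at most $\epsilon e^{-Q}$ outside $\|y\|_\infty\le Y/2$. On $\|y\|_\infty\le2Y$, the function $\log f_a$ is Lipschitz in the supremum norm, with a constant $L$ satisfying $1\le L\le\poly$.

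Put $\rho=\epsilon/(L(T+1))$. On $\|y\|_\infty\le Y$, translation by $\pm\rho v$ changes $f_a$ by a factor between $e^{-\epsilon}$ and $e^{\epsilon}$. The remaining mass is negligible by Eq.~\eqref{eq:pmin}. Hence
\begin{equation}
\int f_a(y)F_\beta(y\pm\rho v)\,dy=(1+O(\epsilon))\,p_a(\beta).\label{eq:shift}
\end{equation}

\emph{Proof of (i).}
We claim that
\begin{multline*}
F_\infty(y-\rho v)-KTe^{-\beta\rho}\le F_\beta(y)\\
\le F_\infty(y+\rho v)+e^{-\beta\rho}.
\end{multline*}
If $F_\infty(y-\rho v)=1$, then at $y$ we have $r\ge r_0$ and all margins are at least $\rho$. This gives the first inequality. If $F_\infty(y+\rho v)=0$, then at $y$ either $r<r_0$ or some margin is at most $-\rho$. This gives the second.

Take $\beta_0=\lceil(Q+\log(KT/\epsilon))/\rho\rceil$. Integrating against $f_a$ and applying Eqs.~\eqref{eq:pmin} and~\eqref{eq:shift} proves (i).

\emph{Proof of (ii).}
Take $1/h=\lceil2/\rho\rceil$. Let $y'$ lie in the cube of side $h$ centered at a grid point $y$. Lemma~\ref{lem:mono} gives
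\[
F_\beta(y'-\rho v)\le F_\beta(y)\le F_\beta(y'+\rho v),
\]
and $f_a(y)/f_a(y')$ lies between $e^{-\epsilon}$ and $e^{\epsilon}$. These cubes cover $\|y'\|_\infty\le Y/2$. Integrating over them and using Eq.~\eqref{eq:shift} proves (ii).

\section{Method for Evaluating the Path Integral}\label{app:alg}

We prove Theorem~\ref{thm:easy}. By Lemma~\ref{lem:grid}, we may assume $\beta\le\beta_0$ and work with the weights $\tilde p_a(\beta)$.

Each arm now has $\poly$ states $(n,y)$. The initial state $(1,y)$ has weight $hf_k(y)$. The step from $(n,y)$ to $(n+1,y')$ has weight
\[
h(n+1)f_k\big((n+1)y'-ny\big).
\]
Let $\Pi_k$ be the matrix of these step weights. It need not be stochastic. A recursion over the joint states of all arms computes every required sum in time $\poly^K$. It remains to obtain time $\poly^m$.

Equation~\eqref{eq:stage} holds for each fixed table. So Eq.~\eqref{eq:exact} remains valid when each expectation is replaced by the weighted sum over the grid values of the sample means that are used. Then $R\in h\mathbb Z$, and $\sum_a\tilde p_a$ is the sum of the coefficients of $\omega^R$ over $R\le(K+T)\max_k\mu_k-r_0$.

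\emph{Quadrature.}
All rates lie in an interval $[w_-,w_+]$ with $|\log w_\pm|\le\poly$. For a single chain with rates $w_j$,
\[
\mathcal P(u;n,n')=u^{n'-n}w_n\cdots w_{n'-1}\int e^{-u\sum_js_jw_j}\,ds .
\]
The integral is over the simplex of fractions $s_n,\dots,s_{n'}$ of time spent in each state. The integrand of Eq.~\eqref{eq:stage} is therefore a nonnegative mixture of the functions $u^{\ell}e^{-\Omega u}$, with $\ell=\ell_i$ and $\Omega\in[Kw_-,Kw_+]$. It suffices to integrate each of these with small relative error.

Use the nodes $u=e^{j\eta}$, $j\in\mathbb Z$, with weights $\eta u$, restricted to
\[
\frac{\eta}{Kw_+}\le u\le\frac{T+1}{\eta Kw_-}.
\]
After normalization, $\Omega u$ has a Gamma$(\ell+1)$ law, so the restriction loses mass at most $2\eta$. The density of $\log u$ is unimodal, and by Stirling's formula it is at most $\sqrt{T+1}$. The Riemann sum thus adds an error of at most $2\eta\sqrt{T+1}$. Taking $\eta=1/\poly$ gives the required accuracy with $\poly$ nodes per stage.

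\emph{Single-arm terms.}
Let $A_k^i=\mathrm{diag}(w^i_k)(\Pi_k-\mathrm{Id})$, a matrix indexed by the states of arm $k$. Expanding over paths, an entry of $e^{uA^i_k}$ is the sum over grid paths of the product of the step weights and $\mathcal P^i_k$. So at each node $(u_1,\dots,u_m)$, the function $Z_k$ is a sum of $\poly^{m}$ products of such entries.

Multiply the $Z_k$ one at a time, discarding powers of $z_i$ above $\ell_i$ and powers of $\theta_i$ above one. At most $(2T+2)^m\poly$ monomials remain after each multiplication. The total number of operations is $\poly^m$.

\emph{Precision.}
We have $\|uA^i_k\|\le e^{\poly}$. The path expansion also gives $\|e^{sA^i_k}\|\le e^{\poly}$ for every $s\ge0$. Compute $e^{uA^i_k}$ by a Taylor expansion at $2^{-j}uA^i_k$, followed by $j\le\poly$ squarings.

Each squaring, and each later layer of the computation, amplifies absolute errors by at most $e^{\poly}$. There are $\poly$ such layers. Every nonzero weight of a grid trajectory is at least $e^{-\poly}$. Arithmetic with $\poly$ bits therefore gives the desired relative error, and it also detects empty sums. This proves (i).

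\emph{Sampling.}
The same computation applies with some initial values fixed, or from any joint state in any round. It thus estimates the total weight of the completions of any partial grid trajectory.

We use the standard reduction of sampling to counting~\cite{JVV}. Choose the $K$ initial values one at a time, and then choose an arm and its new sample mean in each round. There are $\poly$ options at each step. Select among them in proportion to the estimated total weight of the trajectories that extend them. Relative errors of order $\epsilon/(K+T)$ at each step give total variation error $O(\epsilon)$. This proves (ii).

\emph{The rate function.}
Since $I(r_0)\le\poly$, Lemma~\ref{lem:ldp} gives
\[
|I(r_0)+\gamma\log P(r\ge r_0)|\le\poly\cdot\sqrt\gamma\quad(\gamma\le1).
\]
Applying (i) with a sufficiently small inverse-polynomial $\gamma$ proves (iii).

\section{Details of the Hard Instances}\label{app:hard}

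\emph{Choice of the counts.}
For $\nu_0\in[G/2,G]$, the function $s\mapsto s(1-\sqrt{s/\nu_0})$ has derivative in $[\frac12,1]$ on $[0,\nu_0/9]$. Since $H/D=o(G/q)$, it takes the value $H/(D\pi_k)$ at a point $s_k\le2H/(D\pi_k)$ of this interval. Implicit differentiation gives $|\partial s_k/\partial\nu_0|\le1$.

Let $\nu_k$ be an integer within distance one of $s_k$. Then Eq.~\eqref{eq:period} holds. As $\nu_0$ runs through the integers in $[G/2,G]$, the number $K'$ passes from above $G/3$ to below zero, in steps of size $O(q)=o(W)$. Some $\nu_0$ therefore satisfies Eq.~\eqref{eq:balance}, and a direct search finds it.

We now prove Lemma~\ref{lem:cap}, using
\begin{gather*}
\frac{H}{2q^4}\le\nu_k\le\frac{2H}{q^2}\quad(1\le k\le q),\\
|y_{k,n}-\mu_k|\le\bar\zeta/\sqrt n,\qquad\bar\zeta=o(1/H),
\end{gather*}
and the elementary inequality
\begin{equation}
\frac1{\sqrt n}-\frac1{\sqrt{n'}}\ge\frac{n'-n}{2n'\sqrt n}\quad(n\le n').\label{eq:elem}
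\end{equation}
Rounding the means changes $\sqrt n\,\phi_k$ by $o(\zeta)$, which is absorbed in the estimates below.

\emph{Part (a).}
All counts are at most $2G$, and $b(g)\ge1$. By Eq.~\eqref{eq:elem}, increasing the count from $n$ to $n+1$ lowers the bonus by at least $1/(4G\sqrt n)$. The sample mean changes by at most $2\bar\zeta/\sqrt n$, which is smaller. So $\phi_k$ is strictly decreasing in $n$, and $C_0=\nu_0$.

For $k\ne0$ we have $\phi_k(\nu_0,g)\le-\Delta_k+2\bar\zeta<0$. For $n<\nu_0$ we have $\psi(n)>0$, so $\phi_k(n,g)$ increases with $g$. Hence $C_k(g)$ is nondecreasing.

\emph{Part (b).}
If $g<\nu_0$, then $C(g)\ge\nu_0>g$. Otherwise write $g=G-s$ with $0\le s\le G/2$. In this range
\[
b(g)\ge b(G)/2,\qquad b(G)-b(g)\le2b(G)s/H .
\]
Put $j=\lfloor s/q\rfloor+1$, so that $s<qj$. Consider a vertex arm with $n=\nu_k-j\ge1$. Equation~\eqref{eq:elem} gives
\begin{align*}
\sqrt n\,\phi_k(n,g)&\ge\frac{b(g)j}{2\nu_k}-\frac{2b(G)s}{H}-4\bar\zeta\\
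&\ge\frac{b(G)j}{H}\Big(\frac{q^2}{8}-2q\Big)-4\bar\zeta>0 .
\end{align*}
Thus $C_k(g)\ge\nu_k-j+1\ge\nu_k-s/q$. This bound is trivial when $\nu_k-j<1$. Every filler has capacity at least one, so
\[
C(g)\ge\nu_0+\sum_{k=1}^q\nu_k-s+K'=g+1 .
\]

\emph{Part (c) for fillers.}
For $1\le\tau<W$, the height of a filler at count one is
\[
\psi(1)\big[b(G+\tau)-b(G+\tau_0-\tfrac12)\big]+O(\bar\zeta).
\]
On $[G,2G]$ we have $b'\ge1/(4H)$, so the bracket has absolute value at least $1/(8H)$. The height is therefore positive exactly when $\tau\ge\tau_0$. At count two the height is $(2^{-1/2}-1+o(1))\,b(G)$, which is negative.

\emph{Parts (c) and (d) for vertex arms.}
Let $0\le\tau\le W$ and $0\le j\le M$. Put $\vartheta_k=1-\sqrt{\nu_k/\nu_0}\in[\frac12,1]$. Taylor expansion gives
\begin{align*}
\frac{b(G+\tau)}{b(G)}&=1+\frac{\tau}{2H}+O\Big(\frac{W^2}{G^2}\Big),\\
\sqrt{\nu_k}\,\psi(\nu_k+j)&=\vartheta_k-\frac{j}{2\nu_k}+O\Big(\frac{M^2}{\nu_k^2}\Big).
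\end{align*}
Equation~\eqref{eq:period} gives
\[
\frac j{\nu_k}=\frac{\vartheta_k\,jD\pi_k}{H}+O\Big(\frac M{\nu_k^2}\Big).
\]
Multiply the two expansions and use $M/\nu_k\le2Wq^2/G$. After multiplication by $b(G)$, all remainders and cross terms are
\[
O\big(b(G)W^2q^4/G^2\big)=O\big(\zeta\,b(G)/q\big)=o(\zeta).
\]
The noise in the floor contributes $\sqrt{\nu_k}\,|y_{0,\nu_0}|\le\bar\zeta\sqrt{\nu_k/\nu_0}=o(\zeta)$. Substituting the definition of $\Delta_k$, we obtain
\begin{multline}
\sqrt{\nu_k}\,\phi_k(\nu_k+j,G+\tau)=\frac{b(G)\vartheta_k}{2H}(\tau-jD\pi_k)\\
+\sqrt{\nu_k}\,(y_{k,\nu_k+j}-\mu_k)-\zeta+o(\zeta).
\end{multline}
The case $\tau=jD\pi_k$ is part (d).

If $\tau\ne jD\pi_k$, the first term has absolute value at least $1/(4H)$, while the others are $o(1/H)$. The height then has the sign of $\tau-jD\pi_k$. For $\tau$ in block $i$, exactly $\lceil i/\pi_k\rceil$ integers $j\ge0$ satisfy $jD\pi_k<\tau$. Equality can occur only when $\tau=iD$ and $\pi_k$ divides $i$. Together with part (a), this proves part (c).

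\end{document}
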